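# Distributed Mean Estimation in Every Dimension: Averaging Optimal Unbiased Quantizers Is Asymptotically Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ clients hold arbitrary vectors in the unit ball of $\mathbb R^d$, have public randomness, and send a server $c$ bits in total, in expectation. Suresh et al. showed that the minimax mean squared error (MSE) of estimating the mean is $\Theta(\min(1,d/c))$ when $n$ is large and $c/(nd)$ is small. We determine it up to a factor $1-O((d/c)^{1/7})$, uniformly in $n$, $d$ and $c$. It is $V_d(c/n)/n$, where $V_d(b)$ is the least worst-case variance of an unbiased quantizer that uses $b$ bits on average. Thus, as $c/d\to\infty$, bias, joint decoding and correlated quantization do not improve the leading constant in any dimension.

We express $V_d$ through ordinary quantization errors by a duality formula. For $d\ll c\ll nd$, the minimax MSE is $(1+o(1))\kappa_d/c$ for a geometric constant $\kappa_d$. We show that $\kappa_1=1$, that $\kappa_2=\pi^2/4$ for fixed length messages, and that $\kappa_d=\frac{d}{2\ln 2}\big(1+(1+o(1))\sqrt{(\ln d)/d}\big)$ as $d\to\infty$.

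## 1. Introduction

### 1.1 Background

In distributed mean estimation, client $i$ holds $X_i\in\mathbb R^d$, and a server must approximate

$$\bar X=\frac1n\sum_{i=1}^nX_i$$

from short messages. Federated learning, distributed Lloyd's algorithm and distributed power iteration all repeat this step. No distribution is assumed on the data.

Suresh et al. [1, Theorem 1] proved that the minimax MSE on the unit ball is $\Theta(\min(1,d/c))$ for $c\le ndt$ and $n\ge1/t$, where $t<1$ is a universal constant. Later work gave order-optimal fixed length schemes [2], rotation-based quantizers with better constants [3, 4], and lower bounds for compressing a single vector [5, 6]. Other work lets the clients correlate their quantizers, or lets the server decode their messages jointly [7, 8]. This can help greatly when the inputs are close to one another. We ask for the best worst-case constant when all these methods are allowed.

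The closest results are those of Asi, Feldman and Talwar [9] under local privacy, and of Isik et al. [10] under both privacy and communication constraints. They show that averaging separately decoded messages is optimal among *unbiased* protocols. Their inputs lie on the sphere, and each client has its own randomness, which in [10] it shares with the server. We borrow their ideas of averaging out the other clients and of symmetrizing by rotations.

The problem of [1] also allows biased protocols, and this is the main difficulty. A protocol with small MSE need not treat an individual client in an approximately unbiased way. Moreover, on the ball, symmetry does not identify the hardest input distribution.

### 1.2 Model

Let $B$ be the closed unit ball of $\mathbb R^d$, denoted $S^d$ in [1]. All norms are Euclidean and all maps are measurable. The parties share a random variable $R$ that is independent of the data. Private coins can be included in $R$.

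Client $i$ sends a binary string $f_i(X_i,R)$. The server outputs any function $\hat X$ of these strings and $R$. We treat two conventions.

* **Variable length.** For each $i$ and each value of $R$, the possible messages form a prefix-free set. This covers the protocols of [1].
* **Fixed length.** For each $i$ and each value of $R$, the possible messages all have the same length.

The set may consist of the empty string alone, so a client that is not sampled costs nothing. Unless stated otherwise, each result holds under either convention, with all quantities defined under that convention.

The cost of a protocol is its expected total number of bits, maximized over $X^n=(X_1,\dots,X_n)\in B^n$. The minimax MSE is

$$\mathcal E(n,d,c)=\inf_{\text{cost}\le c}\ \sup_{X^n\in B^n}\mathbb E\|\hat X-\bar X\|^2 .$$

Our lower bound also covers *scheduled interactive* protocols. Here $R$ determines a finite list of speakers, whose expected length is the cost. Each speaker in turn announces one bit, which may depend on its input, on $R$, and on all earlier bits.

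A *quantizer* $Q$ is a protocol with one client. We write $Q(x)$ for its output and call its cost its *rate*. Define

$$V_d(b)=\inf\Big\{\sup_{x\in B}\mathbb E\|Q(x)-x\|^2:\ Q\text{ has rate}\le b,\ \ \mathbb EQ(x)=x\ \text{ for all }x\in B\Big\}.$$

Quantizers of rate at most $b$ are closed under publicly random mixtures, and under publicly random transformations of the input and the output. Throughout, $\omega$ is uniform on the unit sphere, which is $\{\pm1\}$ when $d=1$.

### 1.3 Results and Discussion

#### 1.3.1 Algorithms

Our protocol gives each client an independent copy of a nearly optimal unbiased quantizer. The server averages the outputs and shrinks the average toward zero. We use two constructions of unbiased quantizers.

**Stochastic radial quantization** removes the bias of an arbitrary quantizer without extra communication. The loss depends only on its bias on the boundary of $B$. This is also what makes our lower bound possible, since we will need to control only one number.

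**Stochastic spherical quantization** combines a partition of the sphere with client sampling. With the best partition, it attains the optimal constant when $d\ll c\ll nd$.

#### 1.3.2 Minimax MSE

Corollary 1 and Theorem 4 together give our main result.

**Theorem 1.** *Let $n,d\ge1$ and $c>0$, and put $v=V_d(c/n)/n$. Then*

$$v\,(1-12v^{1/7})\ \le\ \mathcal E(n,d,c)\ \le\ \frac{v}{1+v}.$$

*Moreover $v=O(d/c)$, so that, with a universal implied constant,*

$$\mathcal E(n,d,c)=\Big(1-O\big((d/c)^{1/7}\big)\Big)\frac{V_d(c/n)}{n}.$$

*Among unbiased protocols, the minimax MSE is exactly $v$. With the fixed length $V_d$, all these statements also hold for scheduled interactive protocols.*

The only condition needed to obtain the leading constant is $c/d\to\infty$. Each of $n$, $d$ and $c/(nd)$ may stay bounded or grow. The theorem contains that of [1], as we check in Corollary 2.

The next result describes $V_d$ without reference to unbiasedness. For a bounded random vector $S$, let $D_b(S)$ be the infimum of $\mathbb E\|Q(S)-S\|^2$ over all quantizers on $\mathbb R^d$ of rate at most $b$. For fixed length messages, this is the lower convex envelope at $b$ of the $2^\ell$-means costs of $S$, for $\ell=0,1,2,\dots$.

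**Theorem 2.** *For all $d\ge1$ and $b>0$,*

$$V_d(b)=\sup_{S\text{ bounded}}\big\{D_b(S)-\mathbb E\,\mathrm{dist}(S,B)^2\big\}.$$

*It suffices to take rotation-invariant $S$ supported on the union of $B$ and one sphere.*

In the range studied in [1] we can be more explicit. A *code* is a map $f$ from the unit sphere into a prefix-free set of nonempty strings. Under the fixed length convention, the strings must have equal length. Put

$$L(f)=\mathbb E|f(\omega)|,\qquad G(f)=\mathbb E\big\|\mathbb E[\omega\mid f(\omega)]\big\|^2,\qquad \kappa_d=\inf_f\frac{L(f)}{G(f)} .$$

**Theorem 3.**

(a) *If $c/d\to\infty$ and $c/(nd)\to0$, with $d$ fixed or varying, then $\mathcal E(n,d,c)=(1+o(1))\,\kappa_d/c$.*

(b) *We have $\kappa_1=1$. For fixed length messages $\kappa_2=\pi^2/4$, and for variable length messages $\kappa_2\le20\pi^2/81<\pi^2/4$. As $d\to\infty$,*

$$\kappa_d=\frac{d}{2\ln2}\Big(1+(1+o(1))\sqrt{\frac{\ln d}{d}}\Big).$$

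(c) *For $d=1$ and $0<c\le n/2$,*

$$\mathcal E(n,1,c)=\big(1-O(c^{-1/7})\big)\frac{2}{n(e^{2c/n}-1)} .$$

Thus the value $d/(2c\ln2)$ suggested by Gaussian rate-distortion theory needs a correction in finite dimension. We do not have a closed form for $V_d(b)$ in general, and we do not claim that the exponent $1/7$ is sharp.

Sections 2 and 3 present the two quantizers, and Section 4 gives the upper bound. Section 5 proves the lower bound. Section 6 proves Theorems 2 and 3, and Section 7 contains the estimates on spherical caps.

## 2. Stochastic Radial Quantization

Fix $b>0$ and an integer $m\ge1$, and let $r_k=k/m$ for $0\le k\le m$. For a quantizer $Q$, define

$$w_k(Q)=\mathbb E\|Q(r_k\omega)-r_k\omega\|^2,\qquad a(Q)=\mathbb E\langle Q(\omega),\omega\rangle .$$

Let $\mathcal Q$ be the set of quantizers of rate at most $b$ for which every $w_k$ is finite. Both $w_k$ and $a$ are linear under mixtures.

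**Lemma 1.** *If $Q\in\mathcal Q$, $a=a(Q)>0$ and $w=\max_kw_k(Q)$, then*

$$V_d(b)\le(\sqrt w+1/m)^2/a^2.$$

*Proof.* Let $O$ be a public Haar-distributed orthogonal matrix, and put $\tilde Q(x)=O^{\top}Q(Ox)$. For a unit vector $u$, the law of $\tilde Q(r_ku)$ is invariant under the orthogonal maps that fix $u$. Hence

$$\mathbb E\tilde Q(r_ku)=a_ku,\qquad \mathbb E\|\tilde Q(r_ku)-r_ku\|^2=w_k(Q),$$

where $a_k=\mathbb E\langle Q(r_k\omega),\omega\rangle$. In particular, $a_0=0$ and $a_m=a$.

Write the input as $x=\|x\|u$. Some $k<m$ satisfies $a_k\le a\|x\|\le a_{k+1}$. Choose $K\in\{k,k+1\}$ at random so that $\mathbb Ea_K=a\|x\|$, and output $\tilde Q(r_Ku)/a$. The decoder does not need to know $K$.

This quantizer is unbiased and has rate at most $b$. Its variance is at most $a^{-2}\,\mathbb E\|\tilde Q(r_Ku)-r_ku\|^2$. Minkowski's inequality gives the claim. ∎

We will use the following form of the minimax theorem. If $C\subset\mathbb R^{m+1}$ is nonempty and convex, and $\max_kz_k\ge t$ for all $z\in C$, then some probability vector $p$ satisfies

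$$\sum_kp_kz_k\ge t\quad\text{for all }z\in C. \tag{1}$$

It follows by separating $C$ from the open convex set $\{z:z_k<t\text{ for all }k\}$.

**Lemma 2.** *Let $W\ge0$ and $\alpha>0$. Suppose that for every $m$ and every strictly positive probability vector $(p_0,\dots,p_m)$, some $Q\in\mathcal Q$ satisfies*

$$\sum_kp_kw_k(Q)\le W,\qquad a(Q)\ge\alpha .$$

*Then $V_d(b)\le W/\alpha^2$. If only the first inequality is assumed and $W<1$, then $V_d(b)\le W/(1-\sqrt W)^2$.*

*Proof.* Fix $m$ and $\tau>0$. Suppose that every $Q\in\mathcal Q$ with $a(Q)\ge\alpha$ has $\max_kw_k(Q)\ge W+\tau$. By (1), some $p$ has $\sum_kp_kw_k(Q)\ge W+\tau$ for all such $Q$. Since $w_k\ge0$, mixing $p$ with a small amount of the uniform vector contradicts the hypothesis.

Hence some $Q$ has $a(Q)\ge\alpha$ and $\max_kw_k(Q)<W+\tau$. Apply Lemma 1, and let $\tau\to0$ and $m\to\infty$.

For the second claim, argue in the same way over all of $\mathcal Q$, and use $a(Q)\ge1-\sqrt{w_m(Q)}$. ∎

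**Lemma 3.** *Uniformly in $d$ and $b$, we have $V_d(b)=O\big(1/(4^{b/d}-1)\big)$.*

*Proof.* Suppose that $b\ge3d$. Put $\ell=\lfloor b\rfloor$ and $\tau=3\cdot2^{-\ell/d}\le3/8$. The ball has a $\tau$-net of size at most $(3/\tau)^d=2^\ell$. Rounding to this net and applying Lemma 2 gives

$$V_d(b)\le\tau^2/(1-\tau)^2=O(4^{-b/d}).$$

In particular, some unbiased quantizer of rate $3d$ has second moment at most $2$. For $b<3d$, use it with probability $s=b/(3d)$ and divide its output by $s$. Otherwise send nothing and output zero. The variance is at most $6d/b$. ∎

## 3. Stochastic Spherical Quantization

At low rates it is enough to round the input to the sphere, apply a code, and transmit only occasionally.

**Lemma 4.** *If a code $f$ has $b\le L(f)<\infty$ and $G(f)>0$, then $V_d(b)\le L(f)/(b\,G(f))$. Conversely, $V_d(b)\ge\kappa_d/b-1$ for every $b>0$.*

*Proof.* Write $L=L(f)$, $G=G(f)$ and $g(\omega)=\mathbb E[\omega\mid f(\omega)]$. Round $x$ to one of two antipodal unit vectors so that the result $u$ has mean $x$. Let $O$ be a public Haar matrix.

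With probability $b/L$, decided publicly, send $f(Ou)$ and output $\frac{L}{bG}O^\top g(Ou)$. Otherwise send nothing and output zero. Rotation invariance gives $\mathbb E[O^\top g(Ou)\mid u]=Gu$. So the quantizer is unbiased, has rate $b$, and has second moment $L/(bG)$.

Conversely, let $Q$ be unbiased, with rate at most $b$ and worst-case variance $V$. Let $M$ be its message on input $\omega$. For each value of $R$, its encoder is either silent or a code on the sphere. Hence $\mathbb E\|\mathbb E[\omega\mid M,R]\|^2\le b/\kappa_d$. By Cauchy–Schwarz,

$$1=\mathbb E\big\langle Q(\omega),\mathbb E[\omega\mid M,R]\big\rangle\le\sqrt{(V+1)\,b/\kappa_d}. \qquad ∎$$

The next lemma estimates the quality of the best code. It refines the usual cap and random covering arguments (see, for example, [6]), and is proved in Section 7.

**Lemma 5.** *Let $d\ge3$ and $d'=d-1$.*

(i) *We have $\kappa_d\ge\frac{d'}{2\ln2}(1+s_d)$, where $s_d>0$ and $s_d\ge(1-o(1))\sqrt{(\ln d)/d}$ as $d\to\infty$.*

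(ii) *For $5\le y\le d'/4$, some fixed length code has $G\ge(y-4)/d'$ and*

$$\frac LG\le\frac{d'}{2\ln2}\Big(1+\frac{y}{2d'}+\frac{\ln y}{y}+O\Big(\frac{\ln\ln y}{y}+\frac{y^2}{d'^2}\Big)\Big).$$

## 4. Communication MSE Trade-off

**Corollary 1.** *Let $v=V_d(c/n)/n$. Then $\mathcal E(n,d,c)\le v/(1+v)$ and $v=O(d/c)$. Unbiased protocols of cost at most $c$ achieve MSE at most $v'$ for every $v'>v$.*

*Proof.* Give each client an independent copy of an unbiased quantizer with rate at most $c/n$ and variance at most $nv'$. The average of the outputs is unbiased and has MSE at most $v'$. Dividing it by $1+v'$ gives MSE at most

$$\frac{v'^2\|\bar X\|^2+v'}{(1+v')^2}\le\frac{v'}{1+v'} .$$

Now let $v'\downarrow v$. The bound $v=O(d/c)$ follows from Lemma 3 and $4^x-1\ge x\ln4$. ∎

## 5. Lower Bounds

Fix a simultaneous or scheduled interactive protocol with cost at most $c$ and worst-case MSE at most $\varepsilon^2$, where $\varepsilon>0$. Put

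$$b=c/n,\qquad \sigma^2=n\varepsilon^2 .$$

We will turn this protocol into quantizers that satisfy the hypothesis of Lemma 2 with $W\approx\sigma^2$ and $\alpha\approx1$.

### 5.1 From a Protocol to a Quantizer

Let $e(x^n)=\mathbb E[\hat X-\bar x]$ be the bias on the input $x^n$, so that $\|e\|\le\varepsilon$. For a distribution $P$ on $B$ and independent $X_1,\dots,X_n\sim P$, define the bounded function

$$h_P(x)=\sum_{i=1}^n\Big(\mathbb E\,e(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n)-\mathbb E\,e(X^n)\Big).$$

The next lemma is a martingale version of the marginalization in [9, 10]. It uses the rectangle property of protocols, as in information complexity [11].

**Lemma 6.** *For every $P$ there is a quantizer $Q_P$ of rate at most $b$ such that, for $X\sim P$,*

$$\mathbb E\|Q_P(X)-X\|^2\le\sigma^2,\qquad \mathbb E[Q_P(X)-X\mid X]=h_P(X)\quad\text{almost surely}.$$

*It has fixed length if the protocol has fixed length or is scheduled interactive.*

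*Proof.* Let $i_1,\dots,i_T$ be the speakers and $M_1,\dots,M_T$ their messages. For a simultaneous protocol, take $T=n$ and $i_t=t$. Let $\mu$ be the mean of $P$. With independent inputs from $P$, define

$$\Phi_t=\mathbb E[\hat X\mid R,M_1,\dots,M_t],\qquad F_i=\sum_{t:\,i_t=i}(\Phi_t-\Phi_{t-1}).$$

These are functions of $R$ and the transcript. We set $\Phi_t=0$ wherever it is undefined.

*The quantizer.* Publicly draw $R$, a uniform index $I$, and independent $X_j\sim P$ for $j\ne I$. The encoder runs the protocol with $X_I=x$ and sends the bits of client $I$. From these bits the decoder reconstructs the whole transcript. It outputs $\mu+nF_I$.

For a simultaneous protocol, the expected length is $1/n$ times the expected total length on the input $(x,\dots,x)$. For a scheduled protocol, the length is determined by $(R,I)$ and has mean $\mathbb ET/n$. In both cases the rate is at most $b$.

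*The error.* Let all inputs be independent with law $P$, and condition on $R$. For the analysis, append $n$ steps in which the clients reveal their inputs in turn. Let $\mathcal F_t$ be the information revealed by step $t$.

Each step, given the earlier ones, constrains only the speaker's input. By induction, the inputs are independent given $\mathcal F_t$, and the conditional law of $X_j$ changes only when client $j$ speaks. Put

$$\Delta=\hat X-\bar X,\qquad \xi_t=\mathbb E[\Delta\mid\mathcal F_t]-\mathbb E[\Delta\mid\mathcal F_{t-1}],\qquad \Delta_i=\sum_{t\le T+n:\,i_t=i}\xi_t .$$

The contribution of $\bar X$ to $\Delta_i$ telescopes, which gives

$$\Delta_i=F_i-(X_i-\mu)/n .$$

So the error of the quantizer is $n\Delta_I$. Martingale increments are orthogonal. Averaging over $R$ as well, we obtain

$$\mathbb E\|n\Delta_I\|^2=n\sum_i\mathbb E\|\Delta_i\|^2\le n\,\mathbb E\|\Delta\|^2\le\sigma^2 .$$

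*The bias.* If $i_t=j\ne i$, then given $\mathcal F_{t-1}$ the increment $\xi_t$ is a centered function of $X_j$. It is therefore conditionally independent of $X_i$, and $\mathbb E[\xi_t\mid X_i,R]=0$. It follows that

$$\mathbb E[\Delta_i\mid X_i,R]=\mathbb E[\Delta\mid X_i,R]-\mathbb E[\Delta\mid R].$$

Average over $R$ and sum over $i$ to obtain $h_P$. ∎

### 5.2 Tilting the Boundary

Fix $m$ and a strictly positive probability vector $p$. Let $P$ be the law of $r_K\omega$, where $K\sim p$ is independent of $\omega$. Lemma 6 gives

$$\sum_kp_kw_k(Q_P)\le\sigma^2,\qquad a(Q_P)=1+\mathbb E\langle h_P(\omega),\omega\rangle. \tag{2}$$

The last term need not be small for a given $P$. It is, however, a derivative of the bias, and a bounded function has a small derivative on average. This is the principle behind the Hodges–Lehmann and van Trees bounds [12, 13], applied to quantized samples in [14].

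Let $P_\theta$, for $\theta\in\mathbb R^d$ with $\|\theta\|\le\delta$, be a family of distributions on $B$ that is continuously differentiable in total variation. Put $\beta(\theta)=\int e\,dP_\theta^{\otimes n}$ and $h_\theta=h_{P_\theta}$. The signed measure $\partial_jP_\theta$ has total mass zero, so the product rule gives

$$\partial_j\beta(\theta)=\int h_\theta\,d(\partial_jP_\theta). \tag{3}$$

From now on, $\theta$ is public and uniform in the ball of radius $\delta$. Since $\|\beta\|\le\varepsilon$, the divergence theorem gives

$$|\mathbb E\,\mathrm{div}\,\beta(\theta)|\le d\varepsilon/\delta. \tag{4}$$

**Lemma 7.** *For $0<\delta<1$, some $Q\in\mathcal Q$ satisfies*

$$\sum_kp_kw_k(Q)\le\frac{\sigma^2}{1-\delta},\qquad a(Q)\ge1-\frac{d\varepsilon}{p_m\delta}.$$

*Proof.* Let $dP_\theta/dP$ equal $1+\langle\theta,x\rangle$ on the unit sphere and $1$ elsewhere. Take $Q=Q_{P_\theta}$. The first bound follows from Lemma 6 and $P\le P_\theta/(1-\delta)$. By (3) and Lemma 6,

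$$\mathrm{div}\,\beta(\theta)=p_m\,\mathbb E_\omega\langle h_\theta(\omega),\omega\rangle=p_m\big(a(Q_{P_\theta})-1\big).$$

Average over $\theta$ and apply (4). ∎

### 5.3 Shifting the Boundary

To remove the factor $d$, we use a family whose score is $d\omega$. Its members are not close to $P$ in likelihood ratio, but they can be reached by moving the input a short distance.

**Lemma 8.** *For $d\ge3$ and $\delta>0$, some $Q\in\mathcal Q$ satisfies*

$$\sum_kp_kw_k(Q)\le\big(\sigma+\delta\sqrt{18p_m}\big)^2,\qquad a(Q)\ge1-9\delta^2-\frac{\varepsilon}{p_m\delta}.$$

*Proof.* Let $Z$ have density $\varphi(z)\propto e^{-d\|z\|}$. Then $Z=\rho\omega$, where $\rho$ is independent of $\omega$ and has the gamma law with shape $d$ and rate $d$. In particular,

$$\mathbb E\rho^{-2}=\frac{d^2}{(d-1)(d-2)}\le\frac92 .$$

Put $Y_\theta=(Z+\theta)/\|Z+\theta\|$. Since $\|Y_\theta-\omega\|\le2\|\theta\|/\rho$, and both vectors have unit norm,

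$$\mathbb E\|Y_\theta-\omega\|^2\le18\delta^2,\qquad \mathbb E\langle Y_\theta,\omega\rangle\ge1-9\delta^2. \tag{5}$$

Obtain $P_\theta$ from $P$ by replacing its part on the unit sphere with $p_m$ times the law of $Y_\theta$. On input $x$, the quantizer $Q$ draws $\theta$ and $\rho$ and outputs $Q_{P_\theta}(x')$, where

$$x'=\begin{cases}x,&\|x\|<1,\\[2pt](\rho x+\theta)/\|\rho x+\theta\|,&\|x\|=1.\end{cases}$$

If $X\sim P$, then $X'\sim P_\theta$ given $\theta$, and $\mathbb E\|X'-X\|^2\le18p_m\delta^2$. Lemma 6 and Minkowski's inequality give the first bound.

Lemma 6 also gives

$$a(Q)=\mathbb E\langle Y_\theta,\omega\rangle+\mathbb E\langle h_\theta(Y_\theta),\omega\rangle. \tag{6}$$

The density $\varphi$ has an integrable weak gradient. So $\theta\mapsto\varphi(\cdot-\theta)$ is continuously differentiable in $L^1$, with

$$\nabla_\theta\,\varphi(z-\theta)=d\,\frac{z-\theta}{\|z-\theta\|}\,\varphi(z-\theta).$$

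Hence (3) applies, and

$$\mathrm{div}\,\beta(\theta)=p_m\,d\;\mathbb E_Z\langle h_\theta(Y_\theta),\omega\rangle .$$

By (4), the last term of (6) is at least $-\varepsilon/(p_m\delta)$. Together with (5), this proves the second bound. ∎

### 5.4 The Minimax Lower Bound

**Theorem 4.** *The protocol satisfies $n\varepsilon^2\ge(1-12\varepsilon^{2/7})\,V_d(c/n)$. If it is unbiased, then $n\varepsilon^2\ge V_d(c/n)$.*

*Proof.* Write $V=V_d(b)$. If the protocol is unbiased, then $h_P=0$, and (2) and Lemma 2 give $V\le\sigma^2$.

In general, put $\gamma=\varepsilon^{2/7}$. We may assume that $\gamma<1/12$. If $\sigma\le\gamma$, then (2) and the second part of Lemma 2 give $\sigma^2\ge(1-\gamma)^2V$, which suffices.

Assume now that $\sigma>\gamma$. Given a strictly positive $p$, form $p'$ by multiplying $p$ by $1-\gamma$ and adding $\gamma$ to its last entry. Then $p'_m\ge\gamma$, and $p_k\le p'_k/(1-\gamma)$ for all $k$.

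If $d\le2$, apply Lemma 7 to $p'$ with $\delta=\gamma$. The resulting quantizer has

$$\sum_kp_kw_k\le\frac{\sigma^2}{(1-\gamma)^2},\qquad a\ge1-2\gamma^{3/2}\ge1-\gamma .$$

Lemma 2 gives $\sigma^2\ge(1-\gamma)^4V$, which again suffices.

If $d\ge3$, apply Lemma 8 to $p'$ with $\delta=\gamma^2/\sqrt{p'_m}$. This choice satisfies

$$\delta^2\le\gamma^3,\qquad p'_m\delta\ge\gamma^{5/2},\qquad \delta\sqrt{p'_m}=\gamma^2\le\gamma\sigma .$$

Therefore

$$\sum_kp_kw_k\le\frac{(1+\sqrt{18}\,\gamma)^2\sigma^2}{1-\gamma},\qquad a\ge1-9\gamma^3-\gamma\ge1-\tfrac{17}{16}\gamma .$$

These bounds do not depend on $m$ or $p$. By Lemma 2,

$$\sigma^2\ge\frac{(1-\gamma)\big(1-\frac{17}{16}\gamma\big)^2}{(1+\sqrt{18}\,\gamma)^2}\,V\ge\Big(1-\big(1+\tfrac{17}8+2\sqrt{18}\big)\gamma\Big)V\ge(1-12\gamma)V. \qquad ∎$$

If $\varepsilon^2\le v$, then $\varepsilon^{2/7}\le v^{1/7}$, and Theorem 4 gives $\varepsilon^2\ge v(1-12v^{1/7})$. If $\varepsilon^2>v$, that inequality is immediate. With Corollary 1, this proves Theorem 1.

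## 6. Evaluation of the Constant and Applications

### 6.1 The Duality Formula

*Proof of Theorem 2.* Write $V=V_d(b)$, which is finite by Lemma 3. Let $X$ be the projection of $S$ onto $B$. For an unbiased $Q$,

$$\mathbb E\|Q(X)-S\|^2=\mathbb E\|Q(X)-X\|^2+\mathbb E\,\mathrm{dist}(S,B)^2 .$$

So the supremum is at most $V$.

For the converse, fix $m$ and put $V'=V/(1+1/m)$. We have $(\sqrt w+1/m)^2\le(1+1/m)(w+1/m)$ and $a^2\ge2a-1$. Hence Lemma 1 implies

$$\max_k\big[w_k(Q)-2V'(a(Q)-1)\big]\ge V'-1/m\qquad\text{for all }Q\in\mathcal Q .$$

When $a(Q)\le0$, this inequality holds trivially. Apply (1), and mix the resulting probability vector with a fraction $\eta\in(0,1)$ of the uniform vector. This gives a strictly positive $p$ such that

$$\sum_kp_kw_k(Q)-2(1-\eta)V'(a(Q)-1)\ge(1-\eta)(V'-1/m)\qquad\text{for all }Q\in\mathcal Q. \tag{7}$$

Let $\lambda=(1-\eta)V'/p_m$ and $K\sim p$. Set $S=r_K\omega$ if $K<m$, and $S=(1+\lambda)\omega$ if $K=m$.

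Take any quantizer $Q'$ on $\mathbb R^d$ with rate at most $b$ and finite error on $S$. Define $Q(x)=Q'(x)$ for $\|x\|<1$ and $Q(x)=Q'((1+\lambda)x)$ for $\|x\|=1$. Then $Q\in\mathcal Q$, and

$$\mathbb E\|Q'(S)-S\|^2=\sum_kp_kw_k(Q)-2\lambda p_m(a(Q)-1)+\lambda^2p_m .$$

The last term is $\mathbb E\,\mathrm{dist}(S,B)^2$. Apply (7), and let $\eta\to0$ and $m\to\infty$. ∎

### 6.2 The Order of the MSE

Every code has $L\ge1\ge G$, so $\kappa_d\ge1$. With Lemma 5(i), this gives $\kappa_d\ge d/3$ for all $d$. We can now recover the theorem of [1], without its restrictions on $n$ and $c$.

**Corollary 2.** *For all $n,d\ge1$ and $c>0$,*

$$\mathcal E(n,d,c)=\Theta\Big(\frac1{1+n(4^{c/(nd)}-1)}\Big).$$

*Proof.* By Theorem 4, either $\varepsilon^2\ge24^{-7}$ or $\varepsilon^2\ge v/2$. With Corollary 1, this gives $\mathcal E=\Theta(\min(1,v))$. It remains to show that Lemma 3 is tight.

For $b\le d/6$, Lemma 4 gives $V_d(b)\ge d/(6b)$. For larger $b$, let $X$ be uniform on $B$. Prefix-freeness gives $I(X;Q(X))\le b$ bits. The Gaussian maximizes entropy for a given second moment, so

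$$V_d(b)\ge\frac{d\,\mathrm{vol}(B)^{2/d}}{2\pi e}\,4^{-b/d}\ge\frac{2}{\pi e}\,4^{-b/d}.$$

The last step uses that $B$ contains a cube of side $2/\sqrt d$. ∎

### 6.3 Low Communication

*Proof of Theorem 3(a).* Put $b=c/n$, so that $b/d\to0$. By Theorem 1, it suffices to show that $bV_d(b)/\kappa_d\to1$. Lemma 4 and $\kappa_d\ge d/3$ give $bV_d(b)\ge\kappa_d-b=(1-o(1))\kappa_d$.

If $b\le1$, every code has $L\ge b$, so Lemma 4 gives $bV_d(b)\le\kappa_d$. Along the terms with $b>1$, we have $d\to\infty$. There, use Lemma 5(ii) with $y=2b+4+\sqrt{d'}$. By Lemma 5(i), this code satisfies

$$L\ge\kappa_dG\ge\frac{y-4}{2\ln2}\ge b,\qquad \frac LG\le(1+o(1))\frac{d'}{2\ln2}\le(1+o(1))\kappa_d .$$

Lemma 4 completes the proof. ∎

*Proof of Theorem 3(b).* For $d=1$, sending the sign gives $L=G=1$.

The optimal $N$-means cost of the uniform law on the unit circle is $1-(N/\pi)^2\sin^2(\pi/N)$, attained by equal arcs [15]. The cost of a partition $f$ with its centroids is $1-G(f)$. So for $d=2$, the best codes of lengths $1$ and $2$ have $G=4/\pi^2$ and $G=8/\pi^2$. Longer fixed length codes have $L/G\ge3>\pi^2/4$.

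With variable length, take three equal arcs and words of lengths $1,2,2$. Then $L=5/3$ and $G=27/(4\pi^2)$, so $L/G=20\pi^2/81$.

For large $d$, combine Lemma 5(i) with Lemma 5(ii) at $y=\sqrt{d'\ln d'}$. ∎

### 6.4 One Dimension

For one-bit quantization of a number, see Ben Basat, Mitzenmacher and Vargaftik [16]. Jiang, Gao and Cai [17], extending a calculation that they attribute to Brady, found the optimal unbiased one-bit code for a given source distribution. Our thresholds and test function have the same form as theirs. Here the rate is fractional, the input is worst case, and messages may have any length.

*Proof of Theorem 3(c).* By Theorem 1, it suffices to show that

$$V_1(b)=\coth b-1=\frac2{e^{2b}-1}\qquad\text{for }0<b\le\tfrac12 .$$

*Upper bound.* Write $x=\sinh t/\sinh b$ with $|t|\le b$, and let $T$ be public and uniform on $[-1,1]$. If $|T|>b$, send nothing and output zero. Otherwise send whether $t>T$. Output $e^{T}/\sinh b$ if so, and $-e^{-T}/\sinh b$ if not. The rate is $b$, and integration over $T$ gives

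$$\mathbb EQ(x)=x,\qquad \mathbb EQ(x)^2=\frac{\cosh2t-e^{-2b}}{2\sinh^2b}=x^2+\coth b-1 .$$

*Lower bound.* Let $U$ have distribution function $(1+\tanh u)/2$. Let $X$ be $\sinh U/\sinh b$ clipped to $[-1,1]$, and put $s=\mathbb E[\sinh U\mid X]$. With $q=\mathbb P(U>u)$, we have

$$\mathbb E[\sinh U;\,U>u]=\frac1{2\cosh u}=\sqrt{q(1-q)} . \tag{8}$$

Thus $s=\pm e^b$ when $X=\pm1$, and $s=\sinh U$ otherwise. Direct integration gives

$$\mathbb Es=0,\qquad\mathbb Es^2=1+b,\qquad \mathbb E[Xs]=\frac b{\sinh b},\qquad \mathbb EX^2=1-\coth b+\frac b{\sinh^2b}.$$

For a deterministic prefix-free encoder $f$, put $J(f)=\mathbb E\big(\mathbb E[s\mid f(X)]\big)^2$. We claim that

$$J(f)\le\tfrac12\big(|f(1)|+|f(-1)|\big).$$

This is clear if $f$ is silent. It also holds if the right side is at least $3/2$, since $J\le1+b$. In the remaining case both words have length one.

* If the words differ, then $f$ takes only two values. By (8), monotonicity and symmetry, a cell $A$ of probability $q$ has $|\mathbb E[s;A]|\le\sqrt{q(1-q)}$. Hence $J\le1$.
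* If the words agree, then the two atoms of $s$ share a cell. Hence $\mathbb Es^2-J\ge(1-\tanh b)e^{2b}=1+\tanh b$, and $J\le b$.

This proves the claim. For an unbiased $Q$ of rate at most $b$, averaging the claim over $R$ and applying Cauchy–Schwarz gives

$$(b/\sinh b)^2=\big(\mathbb E[Q(X)s]\big)^2\le b\,\mathbb EQ(X)^2 .$$

Therefore $\mathbb EQ(X)^2-\mathbb EX^2\ge\coth b-1$. ∎

## 7. Proof of Lemma 5

A coordinate $u$ of $\omega$ has density $c_d(1-u^2)^{d'/2-1}$ on $[-1,1]$, where

$$c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(d'/2)}=\Theta(\sqrt{d'}),\qquad c_d\le\sqrt{\frac{d'}{2\pi}} .$$

**Part (i).** Consider a subset of the sphere of probability $e^{-H}$, where $0<H<\infty$. The norm of its centroid is at most that of a cap of the same probability. Call the latter norm $t$, and put $y=d't^2$.

Cauchy–Schwarz, applied to the covariance of $u$ with the indicator of the cap, gives $y\le dt^2\le e^H-1$. So if $y\le2$, then

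$$2H/y\ge2\ln(1+y)/y\ge\ln3 .$$

For $y\ge2$ we use Grünbaum's inequality: a real random variable with a log-concave density is at least its mean with probability at least $1/e$ [18, Lemma 5.4]. For $d\ge3$, the law of $u$ conditioned on the cap is log-concave. Hence

$$e^{-H-1}\le\mathbb P(u\ge t)\le\frac{\mathbb E[u;\,u\ge t]}{t}=\frac{c_d(1-t^2)^{d'/2}}{d't}\le\frac{(1-y/d')^{d'/2}}{\sqrt{2\pi y}} .$$

Taking logarithms and using $2-\ln(2\pi)<1/6$, we obtain

$$\frac{2H}y\ge1+\psi(y),\qquad\text{where}\quad \psi(y)=\frac y{2d'}+\frac{\ln y-1/6}{y}.$$

Put $s_d=\min\{\ln3-1,\ \inf_{y\ge2}\psi(y)\}>0$. In both cases, $t^2\le2H/(d'(1+s_d))$.

Average this bound over the cells of a code $f$. The entropy of $f(\omega)$ is at most $L(f)\ln2$ nats, so

$$G(f)\le\frac{2\ln2\;L(f)}{d'(1+s_d)} .$$

To estimate $s_d$ for large $d$, let $y_0=\sqrt{d'}/\ln d'$. For $2\le y\le y_0$, we have $\psi(y)\ge1/(2y_0)$, which is of larger order than $\sqrt{(\ln d)/d}$. For $y\ge y_0$, the AM–GM inequality gives

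$$\psi(y)\ge\sqrt{2(\ln y_0-1/6)/d'}=(1-o(1))\sqrt{(\ln d)/d}.$$

**Part (ii).** Put $t=\sqrt{y/d'}$ and $q=\mathbb P(u\ge t)$. Integrating the density over $[t,\,t+1/(d't)]$ gives

$$q\ge\frac{c_d}{d't}\Big(1-\frac{y+3}{d'}\Big)^{d'/2}.$$

Let $N=2^L$ be the least power of two with $(N-1)q\ge\ln y$. Then $N\le4(\ln y)/q$, so

$$2L\ln2\le y+\frac{y^2}{2d'}+\ln y+O\Big(\ln\ln y+\frac{y^3}{d'^2}\Big). \tag{9}$$

Draw independent uniform unit vectors $z_1,\dots,z_N$. If every $\langle\omega,z_j\rangle$ is below $t$, their maximum is still at least $-|\langle\omega,z_1\rangle|$. Since $\mathbb E|u|\le d^{-1/2}\le t$,

$$\mathbb E\max_j\langle\omega,z_j\rangle\ge t\big(1-(1-q)^N\big)-t(1-q)^{N-1}\ge t(1-2/y).$$

Fix vectors $z_j$ that do at least as well as this average, and let $f(\omega)$ be the $L$-bit index of a maximizer. By Cauchy–Schwarz,

$$G(f)\ge\big(\mathbb E\langle\omega,z_{f(\omega)}\rangle\big)^2\ge t^2(1-2/y)^2\ge\frac{y-4}{d'}.$$

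Combining this with (9) proves the lemma. ∎
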